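# Sensing Choice and Entry in Three-Tier Spectrum Markets with Many Firms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Citizens Broadband Radio Service (CBRS), firms buy information about spectrum availability from Environmental Sensing Capability operators (ESCs) and then compete for users. Ghosh and Berry described the equilibrium choice of ESCs for two firms and two ESCs at extreme parameter values. We study their model with one license holder, any number of unlicensed firms, any number of ESCs, and any division of the band. ESC fees are assumed to be small.

Suppose the user population is too large to be fully served, and the license holder places at most $10/11$ of its traffic on the unlicensed band. Then in every pure equilibrium it buys the best information. The unlicensed firms take different ESCs below an explicit quality cutoff, until either the firms or those ESCs run out. The constant $10/11$ is sharp. For such a population and any interior traffic split, a pure equilibrium exists if there is one unlicensed firm, or at least as many as there are ESCs below the cutoff. For two firms and a population of any size, we find exactly when a licensed monopoly is an equilibrium. We also give a finite bandwidth ratio beyond which it is an equilibrium for both to buy the best information.

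## I. Introduction

CBRS opens the 3.5 GHz band to commercial use whenever its incumbent users are absent. A spectrum access firm (SA) with a Priority Access License (PAL) has exclusive use of part of the band. The rest is shared under General Authorized Access (GAA). Each SA relies on an ESC to learn when it may transmit, and a better ESC lets it transmit more often.

The choice of an ESC is therefore also a choice of service quality. How many SAs and ESCs can the market sustain? Does the PAL holder always buy the best information? How much unlicensed bandwidth is needed before a rival can enter?

Ghosh and Berry [1] raised questions of this kind in a three-stage game with two SAs and two ESCs. Let $\alpha$ be the fraction of the PAL holder's traffic on the unlicensed band, and let $\eta$ be the ratio of unlicensed to licensed bandwidth. Their first-stage results [1, Theorems 7–9] concern $\alpha\in\{0,1\}$, $\eta\to\infty$ and $\eta\to0$. They name the case of more firms as an open direction.

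Their model combines price competition under congestion [2], the all-unlicensed measurement market of [3], and the bundled service of Wang and Berry [4]. Subsequent work has considered measurement markets with joint licensed and unlicensed access [5], and entry and investment in CBRS [6]. At $\alpha=1$ the demand system is the familiar one of vertical differentiation [7], [8], [9]. Our treatment of SAs that are priced out follows the literature on linear Bertrand games [10], [11]. We know of no earlier characterization of the ESC choices with many SAs in the model of [1].

We allow any number of GAA SAs and ESCs, any $\eta>0$ and any $\alpha\in(0,1)$. Sections III–V assume a *large market*, meaning that the population exceeds an explicit bound. This holds automatically as $\eta\to0$ with the total bandwidth fixed.

We first show that a single quality cutoff determines whether GAA SAs can survive against a PAL holder with the best information (Section III). We next prove that, for $\alpha\le10/11$, the best ESC is the PAL holder's best choice against any number of differentiated rivals (Section IV). This is the main technical step.

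For small fees and $\alpha\le10/11$, these results give the market structure in every pure equilibrium (Section V, Theorem 3). With two SAs, the two limits in $\eta$ studied in [1] are then replaced by two exact finite thresholds. We also find that the value $\alpha=1/2$ in [1, Theorem 9] must be replaced by $1/(2-q_B/q_A)$, where $q_B/q_A$ is the quality ratio of the two ESCs.

Finally, for two SAs and small fees, we give finite versions of both limits for a population of any size (Section VI). Proofs are in the Appendix and do not use the theorems of [1].

## II. System Model

The band has width $W$. A width $L\in(0,W)$ is licensed and $U=W-L$ is unlicensed, so $\eta=U/L$.

### A. SAs

SA $0$ holds the PAL. It serves each user on the unlicensed band with probability $\alpha\in(0,1)$, and on the licensed band otherwise. SAs $1,\dots,n$ are GAA SAs. SA $i$ charges $p_i\ge0$, has $\lambda_i$ users, and earns the revenue $R_i=p_i\lambda_i$ less its ESC fee. An SA that stays out earns zero.

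### B. ESCs

There are finitely many ESCs, at least two, and their qualities are distinct. The quality of an ESC is the probability that it reports the band available. Reports are nested, so ESCs of qualities $q$ and $q'$ both report availability with probability $\min\{q,q'\}$. We write $q_i$ for the quality chosen by SA $i$.

Fees are exogenous and positive. A statement holds *for small fees* if it holds whenever all fees are below some $\varepsilon>0$, which may depend on the other parameters.

### C. User's Subscription Model

There is a mass $\Lambda$ of identical users. While its SA can transmit, a user receives $v$ less a congestion cost, equal to the active load on its band divided by that band's width. Users compare expected payoffs net of price, and may decline service.

We rescale qualities so that the best is $1$. Let $Q$ be the set of qualities and $\underline q=\min Q$. We measure users in units of $vU$, and prices in units of $v$ times the original best quality. The population is then $N=\Lambda/(vU)$, and we may restrict prices to $[0,1]$. Put

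$$\beta=\frac{1-\alpha}{\alpha},\qquad \gamma=\beta^2\eta,\qquad k=\alpha^2(1+\gamma)=\alpha^2+(1-\alpha)^2\eta .$$

We describe SA $0$ by its *load* $x=\alpha\lambda_0$ and its price per unit load $\rho=p_0/\alpha$. The load of a GAA SA is $\lambda_i$. Define the convex function

$$\Phi(q)=q-x\min\{q,q_0\}-\sum_{i\ge1}\lambda_i\min\{q,q_i\}.$$

Users of a GAA SA $i$ and users of SA $0$ receive, respectively,

$$\Phi(q_i)-p_i\qquad\text{and}\qquad \alpha\big[\Phi(q_0)+q_0(\beta-\gamma x)-\rho\big].\tag{1}$$

### D. Multi-Stage Market Equilibrium

The SAs first simultaneously choose ESCs or stay out. They then simultaneously set prices. Finally the users reach a Wardrop equilibrium, in which every option in use gives the highest payoff. A *market equilibrium* is a subgame perfect equilibrium in pure strategies.

**Definition 1.** The market is *large* if $N\ge1+1/k$.

Nonnegative user payoffs force $k\lambda_0\le1$. Applied to the lowest-quality GAA SA with users, they also force $\sum_{i\ge1}\lambda_i\le1$, strictly if $\lambda_0>0$. Hence a large market is never fully served, and its users receive zero surplus.

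## III. The PAL Holder Has the Best Information

### A. Third Stage Equilibrium

Let $z$ be the vector of loads of the SAs in the market. Put $w_0=(1+\beta)q_0-\rho$ and $w_i=q_i-p_i$. Let $M_{ij}=\min\{q_i,q_j\}$, except that $M_{00}=(1+\gamma)q_0$. In a large market the Wardrop conditions are

$$z\ge0,\qquad Mz\ge w,\qquad z^{\mathsf T}(Mz-w)=0.\tag{2}$$

### B. Second Stage Equilibrium

The first two lemmas apply to any ordering of the SAs.

**Lemma 1.** *In a large market every second-stage subgame has a price equilibrium, and GAA SAs that share an ESC have zero revenue in every such equilibrium.*

*Suppose the GAA qualities are distinct, and let $\sigma_i=1/(M^{-1})_{ii}$. The equilibrium revenues form a compact set, and every equilibrium has $\rho\ge\sigma_0x$ and $p_i\ge\sigma_i\lambda_i$. An equilibrium in which every SA has users is the same as a solution with positive loads of the nonsingular linear system*

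$$Mz=w,\qquad \rho=\sigma_0x,\qquad p_i=\sigma_i\lambda_i .\tag{3}$$

The price war between GAA SAs that share an ESC was observed in [1], [3]. Now define

$$V=\max_{x\ge0}\ x\big(\beta-\gamma x-(x-1)^+\big)>0 .$$

**Lemma 2.** *Suppose the market is large, SA $0$ has entered, and the GAA qualities are distinct. Every price equilibrium has $R_0>0$ and is of one of two types.*

- *Open: $\Phi>0$ on $(0,1]$ and every SA has users.*
- *Exclusionary: $\Phi(q_0)\le0$, no GAA SA with $q_i\le q_0$ has users, and $R_0\le q_0V$.*

*If no GAA quality exceeds $q_0$, then $R_0\ge q_0V$.*

The type is decided by the *cutoff*

$$r^*=1-\beta+2\gamma=2-\frac1\alpha+\frac{2(1-\alpha)^2}{\alpha^2}\,\eta .$$

**Theorem 1.** *Suppose the market is large and the GAA qualities are distinct, the highest being $\bar q\le q_0$. If $\bar q/q_0<r^*$, the price equilibrium is unique and every SA has positive revenue. Otherwise every GAA SA has zero revenue in every price equilibrium. Moreover, $R_0$ is strictly increasing in $q_0\in[\bar q,1]$, whichever equilibria are compared.*

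With one GAA SA, the cutoff corresponds to an inequality in [1, Theorem 5]. Theorem 1 shows that it does not move when more SAs enter. A single rival too close to the PAL holder provokes a price low enough to exclude all of them.

## IV. A GAA SA Has Better Information

A PAL holder that trails a rival faces a tradeoff. Better information improves its service, but also brings it closer to that rival and sharpens price competition.

**Theorem 2.** *Suppose the market is large. Fix any number of GAA SAs with distinct qualities. Assume either that $\alpha\le10/11$, or that every ESC below the highest GAA quality is held by a GAA SA. Then $R_0$ is strictly larger in every price equilibrium with $q_0=1$ than in every price equilibrium with $q_0\in Q\setminus\{1\}$.*

The proof moves SA $0$ upward past one rival at a time. At each step, the rivals on both sides are compared with a single fictitious rival.

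## V. First Stage Decision

Let $m^*$ be the number of ESCs of quality below $r^*$.

**Definition 2.** An outcome is *tiered* if SA $0$ uses the best ESC and exactly $\min\{n,m^*\}$ GAA SAs enter, using different ESCs of quality below $r^*$.

**Theorem 3.** *In a large market with small fees, the following hold.*

*(a) If $\alpha\le10/11$, every market equilibrium is tiered.*

*(b) If $n\ge m^*$, a tiered market equilibrium exists for every $\alpha\in(0,1)$. If also $\alpha\le10/11$, the equilibrium outcome is unique up to relabeling the GAA SAs.*

*(c) If $n=1$, a market equilibrium exists for every $\alpha\in(0,1)$.*

*(d) For every $\alpha>10/11$ there is an instance, with $n=1$ and two ESCs, in which SA $0$ uses the worse ESC in a market equilibrium.*

With two ESCs, as in [1], parts (b) and (c) give existence for every $n$. When $r^*\le1$, a tiered outcome leaves unused all ESCs with qualities in $[r^*,1)$, however cheap they are.

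With $n=1$ we can also say which ESC the GAA SA takes. Against $q_0=1$, its revenue from a quality $r<r^*$ is

$$R_1^{\rm lo}(r)=\frac{(1+\gamma)\,r\,(r^*-r)^2}{(1+\gamma-r)(4+4\gamma-r)^2}.\tag{4}$$

**Theorem 4.** *Let $n=1$ and $\alpha\le10/11$, and put*

$$\eta_1=\frac{\alpha\,[1-(2-\underline q)\alpha]}{2(1-\alpha)^2}.$$

*There is a unique $\eta_2>\frac{\alpha}{2(1-\alpha)}$ at which $R_1^{\rm lo}(1)=\max_{r\in Q\setminus\{1\}}R_1^{\rm lo}(r)$. It satisfies $\eta_2<\frac{\alpha(11-10\alpha)}{10(1-\alpha)^2}$. In a large market with small fees, every market equilibrium has:*

- *a monopoly of SA $0$, if $\eta\le\eta_1$;*
- *two SAs using different ESCs, if $\eta_1<\eta<\eta_2$;*
- *two SAs using the best ESC, if $\eta>\eta_2$.*

*The quality chosen by the GAA SA is nondecreasing in $\eta$.*

Now fix $W$, take two ESCs with $\underline q=q_B/q_A$, and let $\eta\to0$. Then $r^*$ decreases to $2-1/\alpha$. By Theorems 1 and 3(b), the equilibrium with different ESCs described in [1, Theorem 9] exists, for all small $\eta$ and small fees, exactly when $\alpha\ge1/(2-q_B/q_A)$. The condition $\alpha>1/2$ stated there is not sufficient.

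## VI. Markets of Any Size

Here $n=1$ and $N>0$ is arbitrary. When the population can be exhausted, the GAA SA's inverse demand need not be concave. We therefore allow mixed prices in parts (a) and (b) below. ESC choices remain pure. Define

$$T(r)=\begin{cases}\alpha+\alpha^2r,&\alpha N\ge1,\\ (1-r)/N+(3\alpha-1)r,&\alpha N<1.\end{cases}$$

The two branches correspond to the two inequalities in [1, Theorem 5]. For given $\alpha$ and $N$, only one of them is relevant.

**Theorem 5.** *Let $n=1$. For small fees, the following hold.*

*(a) A monopoly of SA $0$ is an equilibrium outcome if and only if $2k\le\min\{T(\underline q),T(1)\}$.*

*(b) If $Q=\{\underline q,1\}$ and $T(\underline q)<2k\le T(1)$, there is an equilibrium with $q_0=1$ and $q_1=\underline q$.*

*(c) If $\eta>\max\left\{\frac{\alpha}{1-\alpha},\frac{3\alpha^2}{(1-\alpha)^2}\right\}$, there is a market equilibrium, with pure prices, in which both SAs use the best ESC.*

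Part (c) replaces the limit in [1, Theorem 8] by a threshold that does not depend on $v$, $\Lambda$ or $Q$.

## VII. Numerical Evaluation

As in [1], take $W=150$ MHz and two ESCs with $q_B/q_A=2/3$. Assume a large market and small fees.

For $\alpha=1/2$ and $n=1$, we have $\eta_1=1/3$, and (4) gives $0.80<\eta_2<0.82$. The market is a monopoly for $L\ge112.5$ MHz. The SAs use different ESCs between about $83$ and $112.5$ MHz, and share the better ESC below that range. If $n\ge2$, three SAs operate exactly when $L<100$ MHz.

For $\alpha=0.6$, the market is a monopoly for all $\eta\le3/8$, although $\alpha>1/2$.

## VIII. Conclusion

In a large market with small fees and $\alpha\le10/11$, one cutoff determines how many GAA SAs enter and which ESCs they can use. We have not proved that a pure equilibrium exists when $1<n<m^*$, nor described all equilibria when $\alpha>10/11$. For markets that are not large, Theorem 5 covers only two SAs and leaves an intermediate range of $\eta$ unclassified. Several PAL holders and large or strategic fees also remain open.

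## Appendix

Symbols introduced within a proof are local to it. Strict revenue comparisons survive small fees, because there are finitely many subgames and the relevant sets of equilibrium revenues are compact.

### A. Proof of Lemmas 1 and 2

*Lemma 1.* First let the GAA qualities be distinct. View $[0,1]$ as a wire of unit resistance per unit length, grounded at $0$. Put terminal $i\ge1$ at $q_i$, and join terminal $0$ to the point $q_0$ through a resistance $\gamma q_0$. Then $M_{ij}$ is the potential at $i$ when a unit current enters at $j$.

For each set $S$ of terminals, $M_S$ is therefore positive definite. Its inverse is a conductance matrix and so has nonpositive off-diagonal entries. In particular, $1/\sigma_i$ is the conductance from terminal $i$ to the ground and the other terminals.

The solution of (2) is thus unique, continuous and piecewise affine. It is given by $z_S=M_S^{-1}w_S$ on the set $S$ of SAs with users. Raising one SA's price cannot lower another's load, so $S$ grows as long as that SA keeps some users. Since $(M_S^{-1})_{ii}$ increases with $S$, each demand is concave in its own price wherever it is positive.

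Revenues are therefore continuous and quasiconcave in own price. A game with such payoffs on compact intervals has a pure equilibrium [12], and its equilibrium set is closed. The slope of demand is at least $-1/\sigma_i$, with equality when all SAs have users. This gives the inequalities and (3). System (3) is nonsingular because $M+\operatorname{diag}(\sigma_i)$ is positive definite.

If several GAA SAs share an ESC, their total demand depends continuously on their lowest price. Undercutting then rules out positive revenue. For existence, treat each such group as one SA with price fixed at zero, and apply the argument above to the other SAs. ∎

*Lemma 2.* The function $\Phi$ is convex, vanishes at $0$, and is linear up to the lowest quality that has users. If it is positive (nonnegative) at that quality, it is therefore positive (nonnegative) on $(0,1]$.

If $x=0$, then $\Phi\ge0$, and SA $0$ could attract users with $\rho=\beta q_0/2$. So SA $0$ has users in equilibrium. Likewise, a GAA SA with $\Phi(q_i)>0$ has users. By Lemma 1, every SA with users has a positive price.

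Suppose that $\Phi(q_0)>0$, or that a GAA SA with $q_i\le q_0$ has users. Then $\Phi$ is positive at the lowest quality with users, and the equilibrium is open. Otherwise $\Phi(q_0)\le\min\{0,q_0(1-x)\}$, and (1) gives $R_0\le q_0V$.

Finally, let no GAA quality exceed $q_0$. At any prices, $\Phi(q_0)\ge0$ if some GAA SA has users, and $\Phi(q_0)=q_0(1-x)$ otherwise. Hence $\rho\ge q_0(\beta-\gamma x-(x-1)^+)$. By pricing at the value of this expression at the maximizer defining $V$, SA $0$ secures $q_0V$. ∎

### B. Proof of Theorem 1

We first simplify (3). Under (3), $\Phi(q_i)=p_i$, and the slope of $\Phi$ jumps by each SA's load at that SA's quality. The slope is $1$ above the highest SA.

Take a GAA SA with quality $q$ and price $p$. Let $(q_\pm,p_\pm)$ belong to its GAA neighbors, with $(q_-,p_-)=(0,0)$ if it has no lower one. Unless SA $0$ lies strictly between these neighbors, its condition in (3) is

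$$\frac{p_+-2p}{q_+-q}=\frac{2p-p_-}{q-q_-}.\tag{5}$$

For the highest GAA SA, with SA $0$ at or below $q_-$, the left side is replaced by $1$. These equations can be eliminated from either end until SA $0$ is reached.

- *From below,* the right side is $C^\downarrow p$ with $C^\downarrow\ge2/q$. Indeed, this and (5) give $p=\nu p_+$, where
$$\nu=\frac1{2+(q_+-q)C^\downarrow}\le\frac q{2q_+}.\tag{6}$$
The next coefficient is $(2-\nu)/(q_+-q)\ge2/q_+$.
- *From above,* the left side is $I-C^\uparrow p$ with $0<I\le1$ and $C^\uparrow\ge0$. Indeed, put $\delta=q-q_-$ and $\theta=2+\delta C^\uparrow$. Then (5) gives $p=(\delta I+p_-)/\theta$, and the next pair is $(I/\theta,\,(2-1/\theta)/\delta)$.

The coefficients depend only on the GAA qualities. Both recursions carry positivity of prices outward from SA $0$.

In the setting of the theorem, $\sigma:=\sigma_0=(1+\gamma)q_0-\bar q$. In an exclusionary equilibrium no GAA SA has users, so $x\ge1$. Hence $\sigma\le\sigma x\le\rho\le q_0(\beta-\gamma)$, which gives $\bar q/q_0\ge r^*$.

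In an open equilibrium, let $p>0$ be the price at $\bar q$. Then

$$1-x=(C^\downarrow+1/\sigma)p,\qquad \sigma x=\rho=p+(q_0-\bar q)(1-x)+q_0(\beta-\gamma x).\tag{7}$$

So $x<1$ and $\sigma>\rho>q_0(\beta-\gamma)$, which gives $\bar q/q_0<r^*$. Lemmas 1 and 2 now give the first two claims.

Next raise $q_0$ to $q_0'$. If the old equilibrium is exclusionary, then $R_0\le q_0V<q_0'V\le R_0'$. Otherwise both equilibria are open, and $\sigma'>\sigma$. There are two cases.

- If $p'<p$, then (7) gives $x'>x$, so $R_0=\sigma x^2$ rises.
- Suppose $p'\ge p$. The revenue $R_0$ is the maximum over $x$ of $x$ times the last expression in (7). At the old $x$, the coefficient of $q_0$ in that expression is $1-x+\beta-\gamma x\ge\rho/q_0>0$. So the maximum rises. ∎

### C. Proof of Theorem 2

Call a solution of (3) *open* if $\Phi(q_0)$ and all GAA prices are positive.

**Lemma 3.** *Let $q_-<q_+$ be consecutive GAA qualities, with $q_-=0$ if $q_+$ is the lowest. Suppose (3) has an open solution with $q_0\in[q_-,q_+)$, in which SA $0$ has revenue $R$. Assume $q_0=q_-$ or $\beta\ge1/10$. Then either $R<q_+V$, or the solution with $q_0=q_+$ is open and gives SA $0$ more than $R$.*

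*Proof.* Rescale so that $q_+=1$. Write $q=q_-$, $\delta=1-q$ and $r=q_0=a+bq$, where $a+b=1$. Let $p_\pm$ be the prices of the two neighbors, and put

$$\sigma=\gamma r+ab\delta,\qquad J=bx+b^2p_-/\sigma .$$

Then $\sigma_0=\sigma$, $R=\sigma x^2$ and $\Phi(r)=ap_++bp_--ab\delta x$. The conductances into this gap from its two ends are $1/\delta+a^2/\sigma$ and $1/\delta+b^2/\sigma$. The conditions of the three SAs are therefore

$$2\sigma x=\beta r+ap_++bp_-,$$

$$I-C^\uparrow p_+=\frac{2p_+-p_-}{\delta}+ax+\frac{a^2p_+}{\sigma},\qquad C^\downarrow p_-=\frac{p_+-2p_-}{\delta}-J .$$

Take $\nu\le q/2$ from (6). If $q=0$, drop the last equation and set $p_-=\nu=0$. With $K=C^\uparrow+(2-\nu)/\delta$, we obtain

$$p_-=\nu(p_+-\delta J),\qquad I=Kp_++ax+a^2p_+/\sigma+\nu J,\qquad K-2\ge\frac{3q}{2\delta}.\tag{8}$$

Define

$$\bar p=\max\Big\{0,\frac{2\gamma I-\beta}{2K\gamma+3}\Big\}.$$

If $\bar p>0$, the solution with $r=1$ is open. It has $p_+=\bar p$, satisfies $I=K\bar p+(\beta+3\bar p)/(2\gamma)$, and gives SA $0$ the revenue $\bar R:=(\beta+\bar p)^2/(4\gamma)$. If $\bar p=0$, set $\bar R:=\beta I/2$, and note that $\bar R\le I(\beta-\gamma I)\le V$. In both cases it suffices to show $R<\bar R$.

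*The case $r=q$.* Put $\pi=p_-/q>0$. Then $J=(\beta+3\pi)/(2\gamma)$ and $R=q(\beta+\pi)^2/(4\gamma)$. By (8), $p_+\ge2\pi+\delta J$. Since $K\delta+\nu\ge2$, we get $I\ge2K\pi+2J$. Hence $\bar p>\pi$, and so $R<\bar R$.

*The case $r>q$ and $\beta\ge1/10$.* We proceed in three steps.

**Step 1: a fictitious single rival.** Given $s,y>0$, let $(X,P)$ solve

$$2sX=\beta+P,\qquad y=2P+X+P/s,$$

and define

$$F(s,y)=sX^2=\frac{((y+2\beta)s+\beta)^2}{s(4s+3)^2}.$$

This function increases in $y$. For $y\le1$ it strictly decreases in $s$. To see this, let $e=\beta/(y+2\beta)\ge1/12$. Then $-\partial_sF$ has the sign of

$$(s+e)(12s+3)-2s(4s+3)\ \ge\ (2s-\tfrac12)^2 .$$

Put $\bar y=I-(K-2)\bar p\in(0,1]$. Then $\bar R=F(\bar s,\bar y)$, where $\bar s=\gamma$ if $\bar p>0$, and $\bar s=\beta/(2I)$ otherwise.

For the given solution, define

$$X=rx,\quad t=\frac ar,\quad E=\frac{1-r}{r},\quad s=\frac{\sigma}{r^2}=\gamma(1+E)+tE,\quad \psi=\frac{\Phi(r)}{r}>0 .$$

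Then $0<t\le1$, $R=sX^2$, and $P:=2sX-\beta=\psi+tEX>0$. So $R=F(s,y)$ with $y=2P+X+P/s$.

Suppose, for a contradiction, that $R\ge\bar R$. We will show that $y\le\bar y$. We then have $s>\bar s$. This is clear if $\bar p>0$, and otherwise $s>\beta/(2X)>\beta/(2I)$. It follows that $R\le F(s,\bar y)<\bar R$, which is the desired contradiction.

**Step 2: a lower bound on $\bar y-y$.** Put $\chi=p_+-b\delta x=p_+-EX$. By (8), $p_-\le\nu\chi$. Also $\Phi(r)=a\chi+bp_-$ and $bq/r=1-t$. Therefore

$$\chi\ge\frac{2\psi}{1+t}\ge\frac{3-t}{2}\,\psi .$$

Using $J\ge bx$ and $K\delta+\nu\ge2$ in (8) gives

$$I\ge K\chi+(2+2E-t)X+t^2(\chi+EX)/s .$$

With $f=tE/s\in(0,1)$ and $\zeta=\psi/(sX)$, this yields

$$I\ge K\psi+X\Big[2+2E-t+tf+(1-t)s\zeta+\frac{2t^2}{1+t}\zeta\Big].\tag{9}$$

Subtracting $y=2\psi+X(1+2tE+f+\zeta)$, we find

$$\bar y-y\ge(K-2)(\psi-\bar p)+(1-t)X\Big[1+2E+s\zeta-f-\frac{1+2t}{1+t}\zeta\Big].\tag{10}$$

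If $\bar p>0$, then $\beta+\bar p=2\sqrt{\gamma\bar R}\le2X\sqrt{\gamma s}\le(\gamma+s)X$. This rearranges to $\bar p\le\psi-\gamma EX$.

If $\psi\le\gamma EX$, we therefore have $\bar p=0$ and $\zeta<E$, so the right side of (10) is nonnegative. Otherwise $\psi-\bar p\ge\gamma EX$. By (8), $K-2\ge3(1-t)/(2E)$. So it remains to prove

$$f+\Big(\frac{1+2t}{1+t}-s\Big)\zeta\le1+2E+\frac32\gamma .\tag{11}$$

**Step 3: proof of (11).** We have $I\le10\beta=10sX(2-f-\zeta)$. Combining this with (9), $K\ge2$ and $E\ge fs$ gives

$$(12s+t)f+\Big(12s+\frac{2t^2}{1+t}\Big)\zeta\le A:=20s-2+t .\tag{12}$$

In particular, $A>0$ and $f+\zeta<5/3$.

Moreover, $2E+\frac32\gamma\ge\frac43\min\{s,\frac12\}$. This is immediate for $\gamma\ge1/2$, and otherwise follows from $s\le\gamma+\frac32E$. If $s\ge1/2$, the left side of (11) is at most $f+\zeta<5/3$, and we are done.

For $s<1/2$, put $B=1+\frac43s$. We must bound the left side of (11) by $B$. The tangents at $t=1$ give

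$$\frac{1+2t}{1+t}\le\frac{5+t}4,\qquad \frac{2t^2}{1+t}\ge\frac{3t-1}2 .$$

By (12), it therefore suffices to show that

$$B(12s+t)-A\qquad\text{and}\qquad B\Big(12s+\frac{3t-1}2\Big)-A\Big(\frac{5+t}4-s\Big)$$

are nonnegative. The first equals $(4s-1)^2+1+\frac43st$. The second is concave in $t$. It equals $36s^2-\frac{47}3s+2$ at $t=0$, and $36s^2-\frac{53}3s+\frac52$ at $t=1$. Both quadratics have negative discriminant. ∎

We now prove the theorem. With no GAA SA, revenue is proportional to $q_0$. Otherwise let $\bar q$ be the highest GAA quality, and take an equilibrium with $q_0<1$. If $q_0\ge\bar q$, apply Theorem 1. If the equilibrium is exclusionary, then $R_0<V$, and Lemma 2 applies.

In the remaining case apply Lemma 3 repeatedly, noting that $\alpha\le10/11$ means $\beta\ge1/10$. Either we obtain $R_0<V$, or we reach an open solution at $\bar q$ with larger revenue. By Lemma 1 that solution is an equilibrium, and Theorem 1 completes the comparison. ∎

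### D. Proof of Theorem 3

**(a)** Entrants must have positive revenue, so the GAA entrants use distinct ESCs. By Lemma 2 and Theorem 2, SA $0$ enters and uses the best ESC. By Theorem 1, every GAA quality is then below $r^*$. If such an ESC were vacant and a GAA SA stayed out, that SA could enter profitably.

**(b)** Put SA $0$ on the best ESC, and one GAA SA on each ESC below $r^*$. All of them have positive revenue. A GAA SA that moves or enters either shares an ESC with another GAA SA, or chooses a quality of at least $r^*$. It gets zero revenue in both cases. SA $0$ does not move, by the second alternative in Theorem 2. Uniqueness follows from (a) and Theorem 1.

**Revenues with two SAs.** Let $k_0=k$, $k_1=1$ and $\tau=\alpha^2/k<1$. Put $c_0=\alpha$ and $c_1=\alpha/k$, so that $c_0c_1=\tau$. Let the qualities be $1$ and $r\le1$, and write $t=\tau r$. Solving (3), the revenue of SA $i$ in the higher or the lower position is

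$$R_i^{\rm hi}(r)=\frac{(2-t-c_ir)^2}{k_i(1-t)(4-t)^2},\qquad R_i^{\rm lo}(r)=\frac{r(2-t-c_i)^2}{k_i(1-t)(4-t)^2}.\tag{13}$$

Each load has the sign of the expression that is squared in the numerator. Scaling both qualities scales both revenues. We use four facts, in which $j$ denotes the other SA.

(i) *If $k>\alpha$, both SAs have users in every price equilibrium.* For $q_1\le q_0$ this follows from $r^*>1$. If $q_1>q_0$ and SA $1$ has no users, then $\Phi(q_1)\le0$ forces $x>1$. But $\rho>0$ forces $x<\alpha/k$.

(ii) *$R_i^{\rm hi}$ decreases in $r$ wherever both loads are positive.* There $c_j<2-t$, so $c_ir>t/(2-t)$. Hence

$$\frac{d\log R_i^{\rm hi}}{d\log r}=-\frac{2(t+c_ir)}{2-t-c_ir}+\frac{t(6-3t)}{(1-t)(4-t)}<\frac{-t^2}{(1-t)(4-t)} .$$

(iii) *Where the load is positive, the derivative of $R_i^{\rm lo}$ has the sign of*

$$(2-c_i)(4+t-2t^2)-3t(4-3t).\tag{14}$$

*At $c_i=10/11$ this equals $\frac3{11}(5t-4)^2$.*

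(iv) *If $c_i<1$, then $\ell(r)=R_i^{\rm lo}(r)/r$ is quasiconvex.* Its derivative has the sign of $t^2+(2-3c_i)(2-t)$, which is either positive or increasing in $t$.

**(c)** By (b) we may assume $m^*\ge1$. Label the SAs so that $k_i\le k_j$. Then $c_i\le c_j$ and $c_i<1$. Put SA $i$ on the best ESC, and let $r$ be a best reply of SA $j$. For small fees, $r$ maximizes its revenue, which is positive.

It remains to consider a move of SA $i$ to some $q<1$. If $q\ge r$, its revenue falls, by Theorem 1 when $i=0$ and by (i) and (ii) when $i=1$.

Let $q<r$. If $i=0$ and the new equilibrium is exclusionary, SA $0$ earns at most $qV<R_0^{\rm hi}(r)$. Otherwise both SAs have users, and SA $i$ earns $q\,\ell(q/r)$. Let $u$ be the largest number in $(0,1]$ with $2-\tau u-c_ju\ge0$. Then $q\le q/r\le u$, so (iv) gives

$$q\,\ell(q/r)\le\max\{R_i^{\rm lo}(q),\ q\,\ell(u)\}.$$

We bound the two terms in turn.

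- If $u=1$, then $\ell(u)=R_i^{\rm hi}(1)\le R_i^{\rm hi}(r)$ by (ii). If $u<1$, then $i=0$, and the solution of (3) at ratio $u$ has $\lambda_1=p_1=0$ and $x=1/u$. Hence $\ell(u)=x(\beta-\gamma x-(x-1))\le V\le R_0^{\rm hi}(r)$. In both cases $q\,\ell(u)<R_i^{\rm hi}(r)$.
- By (13), $R_i^{\rm lo}/R_j^{\rm lo}$ is nondecreasing on $(0,r]$, and strictly increasing if $k\ne1$. Since $R_j^{\rm lo}(q)\le R_j^{\rm lo}(r)$, we get $R_i^{\rm lo}(q)\le R_i^{\rm lo}(r)\le R_i^{\rm hi}(r)$. One of these inequalities is strict unless $k=r=1$.

When $k=r=1$, we have $R_i^{\rm lo}=R_j^{\rm lo}$, so the move is unprofitable for $i$ because it is unprofitable for $j$.

**(d)** Choose $\eta$ so that $\gamma=1/4$. Then $\tau=4/5$, and $k>\alpha$ because $\beta<1/10$. For $c_0=\alpha>10/11$, expression (14) is negative at $t=4/5$. So $R_0^{\rm lo}(r)>R_0^{\rm lo}(1)$ for some $r<1$. By (ii), $R_1^{\rm hi}(r)>rR_1^{\rm hi}(1)$. With $Q=\{r,1\}$, the choices $q_0=r$ and $q_1=1$ form an equilibrium. ∎

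### E. Proof of Theorem 4

By Theorem 3(a), $q_0=1$. The GAA SA enters exactly when $\underline q<r^*$, that is, when $\eta>\eta_1$. It then maximizes (4), which is the second formula in (13), over the qualities below $r^*$.

If $\gamma\ge(1+11\beta)/10$, then $c_1\le10/11$. By (14), the best ESC is then the unique maximizer. This condition on $\gamma$ corresponds to the stated upper bound on $\eta_2$.

For smaller $\gamma$, the assumption $\beta\ge1/10$ gives $\gamma\le2.1\beta$. Put $d=1+\gamma-r\ge\gamma$. Then $r^*-r=d+\gamma-\beta<1.6\,d$ and $4+4\gamma-r\ge4d$. Hence, for $r<r^*$,

$$\frac{\partial^2\log R_1^{\rm lo}}{\partial r\,\partial\gamma}=\frac4{(r^*-r)^2}-\frac1{d^2}-\frac8{(4+4\gamma-r)^2}>\frac{4/1.6^2-3/2}{d^2}>0 .$$

So once a higher quality is weakly preferred to a lower one, it is strictly preferred at every larger $\eta$. This proves monotonicity and the uniqueness of $\eta_2$.

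Finally, as $\eta$ decreases to $\alpha/(2(1-\alpha))$, the cutoff decreases to $1$. Then $R_1^{\rm lo}(1)\to0$, while the revenues of the other qualities stay positive. Continuity gives the existence of $\eta_2$. ∎

### F. Proof of Theorem 5

We work here with $\lambda_0,\lambda_1$ and $p_0,p_1$. Put $k_0=k$, $k_1=1$, $a_i=k_iq_i$, $c=\alpha\min\{q_0,q_1\}$ and $w_j=q_j-p_j$. The Wardrop equilibrium maximizes a strictly concave quadratic over $\{\lambda\ge0:\lambda_0+\lambda_1\le N\}$, so it is unique and continuous in prices. A game with continuous payoffs on compact intervals has a nonempty compact set of mixed equilibria [13].

The highest price at which SA $i$ obtains $\lambda\in(0,N]$ users is

$$P_i(\lambda)=q_i-a_i\lambda-c\min\Big\{N-\lambda,\frac{(w_j-c\lambda)^+}{a_j}\Big\}-\big(w_j-c\lambda-a_j(N-\lambda)\big)^+ .\tag{15}$$

The last two terms account for the rival's users and for the users' surplus. The function $P_i$ is nondecreasing in $p_j$, and it is concave in $\lambda$ if $c\le a_j$. While the rival has users, its slope is $-(a_i-c^2/a_j)$ if some users are unserved. It is $-D$ if the surplus is positive, where $D=a_0+a_1-2c$.

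**(a)** Let $q_0=1$, $q_1=r$ and $p_1=0$. Then

$$P_0(\lambda)=1-k\lambda-\alpha r(1-\alpha\lambda)^+-(1-\alpha)r\big(1-N+(1-\alpha)\lambda\big)^+ .$$

SA $1$ has no users exactly when $\lambda\ge\lambda^*=\min\{N,1/\alpha\}$. The revenue $\lambda P_0(\lambda)$ is strictly concave, and its left derivative at $\lambda^*$ is $\lambda^*(T(r)-2k)$. So the best reply to $p_1=0$ excludes SA $1$ exactly when $2k\le T(r)$. In that case the two prices form an equilibrium.

Conversely, suppose SA $1$ has zero revenue in a mixed equilibrium. By continuity, almost every price of SA $0$ leaves SA $1$ without users even at $p_1=0$. Such a price earns the same against every $p_1$, while any other price earns least against $p_1=0$. It is therefore a best reply to $p_1=0$, and so $2k\le T(r)$.

A monopolist's revenue is proportional to its quality, so it uses the best ESC. Since $T$ is affine, (a) follows.

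**(b)** Let $\Pi(r)=\max_\lambda\lambda P_0(\lambda)>0$, which is nonincreasing in $r$. At the proposed choices, SA $1$ has positive revenue and SA $0$ earns at least $\Pi(\underline q)$. When the SAs share an ESC, select the equilibrium with $p_1=0$. A move then gives SA $1$ zero revenue, and gives SA $0$ only $\underline q\,\Pi(1)<\Pi(\underline q)$.

**(c)** The hypothesis says that $k>\alpha$ and $\tau=\alpha^2/k<1/4$. Both inverse demands are therefore concave. Let SAs $h$ and $l$ have qualities $1$ and $r\le1$, with $u$ and $y$ users. Put

$$t=\tau r,\quad \sigma_h=k_h(1-t),\quad \sigma_l=k_lr(1-t),\quad D=k_h+k_lr-2\alpha r>\max\{\sigma_h,\sigma_l\}.$$

*A selection of price equilibria.* Consider prices $\mu_hu$ and $\mu_ly$, and a user surplus $S$, satisfying

$$(k_h+\mu_h)u+\alpha ry=1-S,\qquad \alpha ru+(k_lr+\mu_l)y=r-S .\tag{16}$$

Start at $(\mu_h,\mu_l,S)=(\sigma_h,\sigma_l,0)$. Raise $\mu_l$ to $D$ (leg 1), then $\mu_h$ to $D$ (leg 2), and then $S$ (leg 3). Solving (16) shows that $u,y>0$ while $S=0$, and that $u+y$ strictly decreases along this path. Stop at the first point with $u+y\le N$. On leg 3 the stopping point satisfies

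$$3Du=(k_h+2k_lr-3\alpha r)N+1-r>0,\qquad 3Dy=(2k_h+k_lr-3\alpha r)N-1+r .$$

If $y>0$, the stopping point is a price equilibrium, because each $-\mu_i$ is a supergradient of $P_i$ there.

If $y\le0$, then $1-r\ge(k_h-\alpha r+D)N>2\alpha(1-r)N$, so $\alpha N<1$. In this case select $p_l=0$ and $p_h=1-r-(k_h-\alpha r)N\ge DN$. This is an equilibrium in which $h$ serves everyone.

The selected revenue $R(r)$ of SA $l$ is continuous and piecewise rational, with $R(1)>0$. We show that $R'>0$ wherever $R>0$ and the formula for $R$ is locally fixed.

*Stopping at the start.* Here (13) holds with $c_l<1$. Expression (14) exceeds $4-12t>0$.

*Legs 1 and 2.* Here $R=rG(y)$, where $G(y)=y\hat p$ and

$$\hat p=1-\alpha N-(k_l-\alpha)y=\mu_ly/r .$$

Since $r(k_l-\alpha)<\sigma_l\le\mu_l\le D$, we have

$$0<G'(y)\le\hat p\,(k_h-\alpha r)/D .$$

On leg 2, $y=(1-\alpha N)/(k_l-\alpha+D/r)$ increases with $r$, so $R'>0$.

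On leg 1, differentiating $k_h(2-t)u+\alpha ry=1$ gives $y'\ge-k_h\tau u/(k_h-\alpha r)$. Using $Dy\ge r\hat p$, we obtain

$$R'\ge\frac{r\hat p}{D}\,(\hat p-k_h\tau u).$$

Now $\hat p=1-\alpha u-k_ly$, with $k_ly\le\hat p/(1-t)$ and $1-\alpha u\ge k_h(1-t)u$. Therefore

$$\hat p\ge k_hu\,\frac{(1-t)^2}{2-t}>\frac{k_hu}4>k_h\tau u,$$

and $R'>0$.

*Leg 3.* Here $R=Dy^2$, and

$$3R'/y=2(1-\alpha N)+(2N-3y)(k_l-2\alpha).$$

The second equation in (16) gives $1-\alpha N>(k_l-\alpha)y>0$. Since $2N-3y\ge-y$, this settles the case $k_l\ge2\alpha$.

If $k_l<2\alpha$, we need only consider $2N>3y$. Then $k_h>2\alpha$ and $D>\alpha$. The first equation in (16) gives $1>3\alpha u$, so $1-\alpha N>\alpha(2N-3y)$. Again $R'>0$.

*The first stage.* We have shown that $R(r)<R(1)$ for all $r<1$. At $r=1$ there are two selections, according to which SA is labeled $l$. They coincide unless they stop on leg 1 or leg 2.

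In that case each SA has $(1-\alpha N)/(k_i-\alpha+\mu_i)$ users. The selection with $l=i$ has $\mu_i=D$ or $\mu_j=\sigma_j$, so it gives SA $i$ the weakly smaller of its two shares. It also gives SA $i$ the weakly smaller revenue, because $G$ is concave and $G'>0$ at both shares.

Use either selection when both SAs choose the best ESC, and use the selection above after any move to a worse one. Each SA then has positive revenue, and its revenue strictly falls if it moves. The remaining two-SA subgames have pure equilibria by scaling. ∎
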